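\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator{\argmine}{argmin-e}
\DeclareMathOperator{\gap}{gap}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Convergence of Two-timescale Q-Learning for Mean Field Game and Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorems of \cite{AFLZ}. They state that two-timescale Q-learning with soft-min policies converges, and that its limit yields the solution of a Mean Field Game (MFG) or of a Mean Field Control (MFC) problem, according to which variable is updated faster. No stochastic approximation theorem is used. Each timescale reduces to the scalar inequality $r_{n+1}\le(1-c_n)r_n+o(c_n)$, and one argument serves both problems. As in the original statements, the slow dynamics is only assumed to be globally asymptotically stable. We then extend the argument to sample-based updates.
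\end{abstract}

\section{Introduction}

Mean field games and mean field control describe large populations of agents who compete or cooperate, respectively. The reinforcement learning algorithm of \cite{AFL} addresses both. It updates a Q-table and an estimate of the population distribution at different rates. With a fast table it learns the game, and with a fast distribution it learns the control problem.

Angiuli, Fouque, Lauri\`ere and Zhang \cite{AFLZ} analyzed this algorithm on finite spaces. Their main results, Theorems 3.15 (MFG) and 4.14 (MFC), concern the idealized iteration and are reached in three stages. The iteration converges (their Theorems 3.9 and 4.11), the error due to smoothing the policy is exponentially small (3.14 and 4.13), and for weak enough smoothing the greedy policy of the limit is an exact solution. The difficulty is in the first stage, for which they call on the two-timescale theorem of \cite{Borkar97}. That theorem is proved by interpolating the iterates on two different clocks, comparing each interpolation with an ODE over long time windows, and applying a result on perturbed trajectories; see also \cite[Chapters 2 and 6]{Borkar08}.

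In this paper we prove all three stages from Banach's fixed point theorem and the basic theory of Lipschitz ODEs. The convergence proof looks at one step of the iteration at a time. The distance from the fast variable to its current equilibrium satisfies $r_{n+1}\le(1-c_n)r_n+o(c_n)$. So does the value at the slow variable of the function
\[
W(y)=\sup_{t\ge0}e^t\big(\|\Phi_t(y)-y^*\|-\varepsilon\big)^+,
\]
where $\Phi$ is the slow flow and $y^*$ is its equilibrium. There is no interpolation, no accumulation of errors over a window, and no ODE for the fast variable. The last stage follows from the finiteness of the set of greedy policies. Along the way, two hypotheses turn out to be unnecessary for the main theorems: square summability of the rates, and uniqueness of the MFG equilibrium.

\paragraph{Related works.}
One-step analyses are known when the dynamics is more strongly stable. For the present algorithm, \cite{ALWX} treat fixed learning rates by a Lyapunov function that contracts along the iteration. For general two-timescale schemes, \cite{CHB} assume a contraction on both timescales, and \cite{Vid} assumes exponential stability with smooth Lyapunov functions. These works give rates, which we do not. However, \cite{AFLZ} obtain a contraction on the slow timescale only for strong smoothing, whereas their main theorems require weak smoothing. The recent work \cite{MCLZ} allows asymptotic stability and Markovian noise, and proceeds by interpolation.

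Our ingredients are classical, and our contribution is to combine them into a proof of these theorems. The function $W$ is the building block of the converse Lyapunov theorems of \cite{Yos}; such functions were applied to one-step numerical schemes in \cite{KL}. Tracking a slowly moving fixed point is standard, see e.g.\ \cite{CHB}. Proposition~\ref{prop:est} and the accuracy bounds follow the computations of \cite{AFLZ}, and \eqref{eq:soft} is a variant of \cite[Lemma 7]{Guo}; we prove them all again. The limit argument in Proposition~\ref{prop:exact} is akin to the one for logit equilibria in \cite{MP}. Our treatment of noise and of asynchronous contractions goes back to \cite{Tsi}.

\paragraph{Structure of the paper.}
Section~\ref{sec:model} puts the two algorithms in a common form, and Section~\ref{sec:cvg} proves convergence and accuracy. The main theorems follow in Sections~\ref{sec:MFG} (Theorem~\ref{th:MFG}) and~\ref{sec:MFC} (Theorem~\ref{th:MFC}). They do not depend on the later sections. Section~\ref{sec:ex} gives an example on the notion of MFC solution. Section~\ref{sec:sto} treats synchronous sampling. Section~\ref{sec:async} treats asynchronous updates, with restrictions stated there, and Section~\ref{sec:concl} concludes.

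\section{Presentation of the Model and the Algorithms}\label{sec:model}

\paragraph{Notations.}
The sets $\X$ of states and $\A$ of actions are finite, and $\gamma\in(0,1)$ is the discount factor. The simplex $\Delta$ of distributions on $\X$ carries the $\ell^1$ norm, and tables $Q\in\mathbb R^{\X\times\A}$ and value functions carry the sup norm. When the population has distribution $\mu$, the cost is $f(x,a,\mu)$ and the transition probabilities are $p(x'|x,a,\mu)$. For randomized stationary policies we write
\[
\|\pi-\pi'\|=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1,\qquad
\mathrm P^{\pi,\mu}(x,x')=\sum_a\pi(a|x)p(x'|x,a,\mu).
\]
The policy $\pi^{(x,a)}$ plays $a$ at $x$ and agrees with $\pi$ elsewhere. A pure control $\alpha:\X\to\A$ is regarded as a policy.

For $\phi>0$, the soft-min policy $s_\phi Q$ plays $a$ at $x$ with probability proportional to $e^{-\phi Q(x,a)}$. It is smooth in $Q$, hence Lipschitz on balls. The greedy policy $\argmine Q$ is uniform on the minimizers of $Q(x,\cdot)$. Let $\gap Q$ be the smallest positive value of $Q(x,a)-\min_{a'}Q(x,a')$, or $\infty$ if there is none. The soft-min gives equal weight to the minimizers, so its $\ell^1$ distance to the greedy policy is twice the weight of the other actions. Thus
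\begin{equation}\label{eq:soft}
\|s_\phi Q-\argmine Q\|\le2|\A|e^{-\phi\gap Q}.
\end{equation}

\paragraph{Algorithms.}
The two problems differ in the population variable $m$, its domain $D$, and its update map $\M_\pi$:
\begin{itemize}
\item MFG: $D=\Delta$ and $\M_\pi m=m\mathrm P^{\pi,m}$. We put $m^{(x,a)}=m$ for all $(x,a)$.
\item MFC: $D=\Delta^{\X\times\A}$, with norm $\max_{x,a}\|m^{(x,a)}\|_1$, and
$(\M_\pi m)^{(x,a)}=m^{(x,a)}\mathrm P^{\pi^{(x,a)},\,m^{(x,a)}}$.
\end{itemize}
In both cases the Bellman operator is
\[
\B_mQ(x,a)=f(x,a,m^{(x,a)})+\gamma\sum_{x'}p(x'|x,a,m^{(x,a)})\min_{a'}Q(x',a'),
\]
and the idealized algorithm of \cite{AFLZ} reads
\begin{equation}\label{eq:alg}
\begin{cases}
m_{n+1}=(1-\rho^\mu_n)\,m_n+\rho^\mu_n\,\M_{s_\phi Q_n}m_n,\\
Q_{n+1}=(1-\rho^Q_n)\,Q_n+\rho^Q_n\,\B_{m_n}Q_n.
\end{cases}
\end{equation}
Their Assumptions 3.2 and 3.6, which we now recall, are in force throughout.

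\begin{assumption}\label{as:model}
For each $(x,a)$, the maps $\mu\mapsto f(x,a,\mu)$ and $\mu\mapsto p(\cdot|x,a,\mu)\in\Delta$ are Lipschitz with constants $L_f$ and $L_p$. With $c_{min}=\min p$, we have $\theta:=|\X|c_{min}-L_p>0$.
\end{assumption}

\begin{proposition}\label{prop:est}
In both problems,
\begin{align}
\|\B_mQ-\B_{m'}Q'\|&\le\gamma\|Q-Q'\|+(L_f+\gamma L_p\|Q\|)\|m-m'\|,\label{eq:B}\\
\|\M_\pi m-\M_{\pi'}m'\|&\le(1-\theta)\|m-m'\|+\|\pi-\pi'\|.\label{eq:M}
\end{align}
\end{proposition}
\begin{proof}
For \eqref{eq:B}, insert $\B_{m'}Q$ and use that the minimum is $1$-Lipschitz. For \eqref{eq:M}, let $E$ be the all-ones matrix. For $\mu,\mu'\in\Delta$ we have $(\mu-\mu')E=0$, so
\[
\mu\mathrm P^{\pi,\mu}-\mu'\mathrm P^{\pi',\mu'}
=(\mu-\mu')(\mathrm P^{\pi,\mu}-c_{min}E)+\mu'(\mathrm P^{\pi,\mu}-\mathrm P^{\pi',\mu'}).
\]
The first matrix on the right is nonnegative with row sums $1-|\X|c_{min}$. The rows of the second have $\ell^1$ norm at most $L_p\|\mu-\mu'\|+\|\pi-\pi'\|$. This settles the MFG case. For MFC, apply it to each component, noting that $\|\pi^{(x,a)}-\pi'^{(x,a)}\|\le\|\pi-\pi'\|$.
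\end{proof}

By Banach's theorem, $\B_m$ and $\M_\pi$ have unique fixed points $Q^*_m$ and $m(\pi)$, and $\|Q^*_m\|\le\|f\|_\infty/(1-\gamma)$. If $\mu^\pi$ denotes the solution of $\mu=\mu\mathrm P^{\pi,\mu}$, then $m(\pi)=\mu^\pi$ for MFG and $m(\pi)=(\mu^{\pi^{(x,a)}})_{x,a}$ for MFC. Whenever $z=Sz$, $z'=S'z'$ and $S'$ is a $\kappa$-contraction, the triangle inequality gives
\begin{equation}\label{eq:fix}
\|z-z'\|\le\|Sz-S'z\|/(1-\kappa).
\end{equation}
Hence, with $L=\big(L_f+\frac{\gamma}{1-\gamma}L_p\|f\|_\infty\big)/(1-\gamma)$,
\begin{equation}\label{eq:lip}
\|Q^*_m-Q^*_{m'}\|\le L\|m-m'\|,\qquad\|m(\pi)-m(\pi')\|\le\|\pi-\pi'\|/\theta.
\end{equation}

\section{Convergence of the Idealized Two-timescale Iteration}\label{sec:cvg}

\subsection{One Inequality for Both Timescales}

\begin{lemma}\label{lem:scalar}
Let $c_n\in[0,1]$ with $\sum_nc_n=\infty$. If real sequences satisfy $r_{n+1}\le(1-c_n)r_n+c_nv_n$, then $\limsup r_n\le\limsup v_n$.
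\end{lemma}
\begin{proof}
If $v_n\le\ell$ for $n\ge N$, then $(r_n-\ell)^+\le(r_N-\ell)^+\prod_{k=N}^{n-1}(1-c_k)\to0$.
\end{proof}

Let $Y$ be a compact convex subset of a finite-dimensional normed space, and let $H:Y\to Y$ be Lipschitz. The ODE $\dot y=H(y)-y$ has a flow $(\Phi_t)_{t\ge0}$ that preserves $Y$, because Picard's iteration for $y_t=e^{-t}y_0+\int_0^te^{s-t}H(y_s)\,ds$ only forms averages of points of $Y$. As for any bounded Lipschitz vector field, there is a constant $C$ such that
\begin{equation}\label{eq:flow}
\Phi_t\text{ is }e^{Ct}\text{-Lipschitz},\qquad\|\Phi_t(y)-(1-t)y-tH(y)\|\le Ct^2.
\end{equation}
A globally asymptotically stable equilibrium (GASE) is an equilibrium that is Lyapunov stable and attracts every trajectory.

\begin{proposition}\label{prop:core}
Let $U,Y$ be compact convex subsets of finite-dimensional normed spaces, and let $F:U\times Y\to U$ and $G:U\times Y\to Y$ be Lipschitz. Suppose that every $F(\cdot,y)$ is a $\kappa$-contraction, $\kappa<1$, with fixed point $\lambda(y)$, and that $\dot y=G(\lambda(y),y)-y$ has a GASE $y^*$ in $Y$. Let $\rho_n,\sigma_n\in(0,1]$ satisfy $\sum_n\sigma_n=\infty$ and $\sigma_n/\rho_n\to0$. If $(u_n,y_n)\in U\times Y$ and
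\begin{align*}
u_{n+1}&=(1-\rho_n)u_n+\rho_nF(u_n,y_n)+o(\rho_n),\\
y_{n+1}&=(1-\sigma_n)y_n+\sigma_nG(u_n,y_n)+o(\sigma_n),
\end{align*}
then $(u_n,y_n)\to(\lambda(y^*),y^*)$.
\end{proposition}
\begin{proof}
\emph{Step 1: the fast variable.} By \eqref{eq:fix}, $\lambda$ is Lipschitz, so $\lambda(y_{n+1})-\lambda(y_n)=O(\sigma_n)=o(\rho_n)$. Therefore $r_n=\|u_n-\lambda(y_n)\|$ satisfies
\[
r_{n+1}\le\big(1-(1-\kappa)\rho_n\big)r_n+o(\rho_n),
\]
and $r_n\to0$ by Lemma~\ref{lem:scalar}.

\emph{Step 2: the slow variable.} Let $\Phi$ be the flow for $H(y)=G(\lambda(y),y)$. Since $r_n\to0$ and $\sigma_n\to0$, \eqref{eq:flow} gives
\[
y_{n+1}=\Phi_{\sigma_n}(y_n)+o(\sigma_n).
\]
Fix $\varepsilon>0$. By stability, trajectories that enter a certain open ball $O$ around $y^*$ stay within $\varepsilon$ of $y^*$ from then on. The relatively open sets $\Phi_t^{-1}(O)$ cover $Y$, so finitely many of them do. Hence there is $T$ such that $\|\Phi_t(y)-y^*\|\le\varepsilon$ for all $t\ge T$ and $y\in Y$. Define
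\[
W(y)=\sup_{t\ge0}e^t\big(\|\Phi_t(y)-y^*\|-\varepsilon\big)^+ .
\]
Only times $t\le T$ contribute, so $W$ is Lipschitz by \eqref{eq:flow}. Shifting $t$ shows that $W(\Phi_s(y))\le e^{-s}W(y)$. As $e^{-s}\le1-s/2$ on $[0,1]$,
\[
W(y_{n+1})\le(1-\sigma_n/2)\,W(y_n)+o(\sigma_n),
\]
and $W(y_n)\to0$ by Lemma~\ref{lem:scalar}. The term $t=0$ now gives $\limsup\|y_n-y^*\|\le\varepsilon$. Thus $y_n\to y^*$, and $u_n\to\lambda(y^*)$ by Step 1.
\end{proof}

\subsection{Convergence and Accuracy}

The next assumption combines Assumptions 3.7 and 4.10 of \cite{AFLZ}.

\begin{assumption}\label{as:gase}
For MFG, the ODE $\dot m=\M_{s_\phi Q^*_m}m-m$ on $\Delta$ has a GASE. For MFC, the ODE $\dot Q=H_\phi(Q)-Q$ on $\mathbb R^{\X\times\A}$ has a GASE, where $H_\phi(Q)=\B_{m(s_\phi Q)}Q$.
\end{assumption}

\begin{assumption}\label{as:rates}
The rates lie in $(0,1]$ and $\sum_n\rho^\mu_n=\sum_n\rho^Q_n=\infty$. Moreover $\rho^\mu_n/\rho^Q_n\to0$ for MFG, and $\rho^Q_n/\rho^\mu_n\to0$ for MFC.
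\end{assumption}

In \cite{AFLZ} the rates are positive and square summable. They then lie in $(0,1]$ after finitely many steps, and we may start the iteration there.

\begin{theorem}\label{th:cvg}
Under Assumptions \ref{as:gase} and \ref{as:rates}, the iteration \eqref{eq:alg} converges. The slow component of its limit $(m^\phi,Q^\phi)$ is the GASE, and
\begin{equation}\label{eq:limit}
Q^\phi=Q^*_{m^\phi},\qquad m^\phi=m(s_\phi Q^\phi).
\end{equation}
\end{theorem}
\begin{proof}
Let $K$ be the ball $\|Q\|\le\max\{\|Q_0\|,\|f\|_\infty/(1-\gamma)\}$. Each $\B_m$ preserves $K$, so the iterates stay in $D\times K$, where both update maps are Lipschitz. For MFC the slow flow also preserves $K$, which therefore contains the GASE. By Proposition~\ref{prop:est}, we can apply Proposition~\ref{prop:core} with $(u,y,\kappa)=(Q,m,\gamma)$ for MFG and $(u,y,\kappa)=(m,Q,1-\theta)$ for MFC. The limit is fixed by both update maps, which is \eqref{eq:limit}.
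\end{proof}

The candidate solution is the greedy policy of the limit. We set
\[
\pi_\phi=\argmine Q^\phi,\qquad\delta(\phi)=\gap Q^\phi,\qquad
\eta(\phi)=\frac{2|\A|e^{-\phi\delta(\phi)}}{\theta},\qquad\widehat Q^\pi=Q^*_{m(\pi)}.
\]

\begin{theorem}\label{th:acc}
In the setting of Theorem~\ref{th:cvg},
\[
\|m^\phi-m(\pi_\phi)\|\le\eta(\phi),\qquad\|Q^\phi-\widehat Q^{\pi_\phi}\|\le L\eta(\phi).
\]
\end{theorem}
\begin{proof}
Insert \eqref{eq:limit} into \eqref{eq:lip} and use \eqref{eq:soft}.
\end{proof}

These are the bounds of \cite{AFLZ}, with $|\A|$ in place of $|\A|^{3/2}$.

\begin{proposition}\label{prop:exact}
Suppose that Assumption~\ref{as:gase} holds for all large $\phi$ and that $\delta:=\liminf_{\phi\to\infty}\delta(\phi)>0$. Then $\pi_\phi=\argmine\widehat Q^{\pi_\phi}$ for all large $\phi$.
\end{proposition}
\begin{proof}
There are finitely many greedy policies. So beyond some $\phi_0$, each value $\pi$ taken by $\pi_\phi$ is taken along a sequence $\phi_k\to\infty$. Theorem~\ref{th:acc} gives $Q^{\phi_k}\to\widehat Q^\pi$. The actions used by $\pi$ at $x$ minimize every $Q^{\phi_k}(x,\cdot)$, so they minimize the limit. In the limit, the other actions exceed the minimum by at least $\delta$.
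\end{proof}

\section{Mean Field Game}\label{sec:MFG}

For a frozen distribution $\mu$, let $Q^\pi_\mu(x,a)$ be the expected discounted cost of playing $a$ at $x$ and following $\pi$ afterwards. By dynamic programming, the fixed point $Q^*_\mu$ of $\B_\mu$ equals $\inf_\pi Q^\pi_\mu$.

\begin{definition}
A pair $(\mu,\pi)$ is a Nash equilibrium if $Q^\pi_\mu=Q^*_\mu$ and the law of the Markov chain with matrix $\mathrm P^{\pi,\mu}$ converges to $\mu$.
\end{definition}

Together with Theorems \ref{th:cvg} and \ref{th:acc}, the next result gives Theorems 3.9, 3.14 and 3.15 of \cite{AFLZ}.

\begin{theorem}\label{th:MFG}
In the MFG case, suppose that Assumption~\ref{as:rates} holds, that Assumption~\ref{as:gase} holds for all large $\phi$, and that $\liminf_{\phi\to\infty}\delta(\phi)>0$. Then $(\mu^{\pi_\phi},\pi_\phi)$ is a Nash equilibrium for all large $\phi$.
\end{theorem}
\begin{proof}
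Write $\pi=\pi_\phi$ and $\mu=\mu^\pi$. By Proposition~\ref{prop:exact}, $\pi=\argmine Q^*_\mu$. The minimum in $Q^*_\mu=\B_\mu Q^*_\mu$ can thus be replaced by the average under $\pi$, and the unique solution of the resulting linear equation is $Q^\pi_\mu$. The matrix $\mathrm P^{\pi,\mu}$ has positive entries and invariant law $\mu$, so the law of the chain converges to $\mu$.
\end{proof}

\begin{remark}
Ties between optimal actions are allowed. The uniqueness hypothesis of \cite[Assumption 3.10]{AFLZ} was not used. When it holds, $(\mu^{\pi_\phi},\pi_\phi)$ is the solution it postulates, by Proposition~\ref{prop:exact}.
\end{remark}

\section{Mean Field Control}\label{sec:MFC}

\subsection{Mean Field Control Formulation}

The value $V^\pi(x)$ is the expected discounted cost of $\pi$ from $x$ when the population has distribution $\mu^\pi$. For a pure control $\alpha$, it is the unique solution of
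\begin{equation}\label{eq:V}
V^\alpha(x)=f(x,\alpha(x),\mu^\alpha)+\gamma\sum_{x'}p(x'|x,\alpha(x),\mu^\alpha)V^\alpha(x').
\end{equation}
Theorem 4.14 of \cite{AFLZ} is stated for solutions as characterized in their Lemma 4.6. We give this notion a name.

\begin{definition}
A pure control $\alpha$ is a Bellman solution of the MFC problem if, for every $x$, the action $\alpha(x)$ is the unique minimizer over $a$ of
\[
Q^\alpha(x,a):=f(x,a,\mu^{\alpha^{(x,a)}})+\gamma\sum_{x'}p(x'|x,a,\mu^{\alpha^{(x,a)}})V^\alpha(x').
\]
\end{definition}

\begin{lemma}\label{lem:bell}
A pure control $\alpha$ is a Bellman solution if and only if $\alpha=\argmine\widehat Q^\alpha$.
\end{lemma}
\begin{proof}
Note that $\alpha^{(x,\alpha(x))}=\alpha$. If $\alpha$ is a Bellman solution, then $\min_aQ^\alpha=V^\alpha$ by \eqref{eq:V}, so $Q^\alpha$ is fixed by $\B_{m(\alpha)}$. If $\alpha=\argmine\widehat Q^\alpha$, then $\min_a\widehat Q^\alpha$ solves \eqref{eq:V}, so it equals $V^\alpha$. In either case $Q^\alpha=\widehat Q^\alpha$.
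\end{proof}

\subsection{Identification of the Limit}

The control constructed in \cite[Definition 4.12]{AFLZ} is $\alpha_\phi(x)=\arg\min_aQ^\phi(x,a)$. This presupposes that the minimizers are unique, so that $\alpha_\phi=\pi_\phi$. We adopt the same convention whenever we write $\alpha_\phi$. Let $V^\phi=\min_aQ^\phi(\cdot,a)$. Together with Theorems \ref{th:cvg} and \ref{th:acc}, parts (i) and (ii) below give Theorems 4.11, 4.13 and 4.14 of \cite{AFLZ}.

\begin{theorem}\label{th:MFC}
Consider the MFC case under Assumption~\ref{as:rates}.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:gase} holds for $\phi$, then $\|V^\phi-V^{\alpha_\phi}\|\le L\eta(\phi)$.
\item[(ii)] If it holds for all large $\phi$ and $\liminf_{\phi\to\infty}\delta(\phi)>0$, then $\alpha_\phi$ is a Bellman solution for all large $\phi$.
\item[(iii)] If it holds for all large $\phi$ and $\alpha$ is any Bellman solution, then $\pi_\phi=\alpha$ for all large $\phi$.
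\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\alpha=\alpha_\phi$. By \eqref{eq:limit}, $V^\phi$ solves \eqref{eq:V} with $\mu^\alpha$ replaced at $x$ by the component $(x,\alpha(x))$ of $m^\phi$. This component is within $\eta(\phi)$ of $\mu^\alpha$ by Theorem~\ref{th:acc}. Subtracting the two equations gives $\|V^\phi-V^\alpha\|\le\gamma\|V^\phi-V^\alpha\|+(1-\gamma)L\eta(\phi)$.

(ii) Combine Proposition~\ref{prop:exact} and Lemma~\ref{lem:bell}.

(iii) Choose $r>0$ with $3r\le\gap\widehat Q^\alpha$, and let $Y$ be the closed ball of radius $r$ around $\widehat Q^\alpha$. By Lemma~\ref{lem:bell}, each $Q\in Y$ has greedy policy $\alpha$ and gap at least $r$. By \eqref{eq:soft}, \eqref{eq:B} and \eqref{eq:lip},
\[
\|H_\phi(Q)-\widehat Q^\alpha\|\le\gamma r+2(1-\gamma)L|\A|e^{-\phi r}/\theta\le r
\]
for all $Q\in Y$ once $\phi$ is large. Then the slow flow preserves $Y$, so $Q^\phi\in Y$ and $\pi_\phi=\alpha$.
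\end{proof}

\begin{remark}
Part (iii) links the algorithm to the minimization of $V^\pi$. In the framework of \cite[Section 4.1]{AFLZ}, the optimal policy is assumed to be a pure control $\alpha$ that uniquely minimizes the optimal table $Q^*$ (their Assumption 4.1), and $Q^*$ solves the Bellman equation $Q^*=\B_{m(\alpha)}Q^*$ of \cite[Theorem 2]{AFL}. In that framework $\alpha$ is a Bellman solution by Lemma~\ref{lem:bell}, so the algorithm returns the optimal control for all large $\phi$.
\end{remark}

\section{Example}\label{sec:ex}

Without the assumption that the optimum is pure, the hypotheses of Theorem~\ref{th:MFC}(ii) do not imply that $\alpha_\phi$ minimizes $V^\pi$ over all policies. Take $\X=\A=\{0,1\}$, $\gamma=1/10$ and
\[
p(1|x,a,\mu)=(1+a)/3,\qquad f(x,a,\mu)=a-g(\mu(1)),
\]
where $g$ is Lipschitz, takes values in $[0,1/2]$, vanishes outside $[0.35,0.39]$, and satisfies $g(11/30)=1/2$. Assumption~\ref{as:model} holds with $\theta=2/3$. Pure controls have $\mu^\alpha(1)\in\{1/3,1/2,2/3\}$.

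Since $\|H_\phi(Q)\|\le1+\|Q\|/10$, every trajectory of the slow ODE eventually satisfies $\|Q\|\le3/2$. From then on, $H_\phi(Q)(x,1)-H_\phi(Q)(x,0)\ge1/2-1/10$. The trajectory therefore ends up in the region where $Q(x,1)-Q(x,0)\ge1/3$ for both $x$. In that region and for large $\phi$, the function $g$ vanishes at all components of $m(s_\phi Q)$, by \eqref{eq:soft} and \eqref{eq:lip}. There $H_\phi$ is the Bellman operator for the cost $a$. This is a contraction whose fixed point $Q(x,a)=a$ is interior to the region, and so this point is a GASE.

Thus $\delta(\phi)=1$, $\alpha_\phi\equiv0$ and $V^{\alpha_\phi}\equiv0$. However, the policy that plays $1$ with probability $1/10$ in both states has $\mu^\pi(1)=11/30$ and $V^\pi\equiv-4/9$.

\section{Stochastic Approximation}\label{sec:sto}

Now replace the targets $\M_{s_\phi Q_n}m_n$ and $\B_{m_n}Q_n$ in \eqref{eq:alg} by \emph{unbiased samples}. By this we mean $\mathcal F_{n+1}$-measurable elements of $D$ and $K$ whose conditional means given $\mathcal F_n$ are these targets, for a filtration $(\mathcal F_n)$ to which the iterates are adapted. The schemes of \cite[Section 6]{AFLZ} have this form. Their samples are the Dirac mass at the successor of a state drawn from $m_n^{(x,a)}$, and the number $f(x,a,m_n^{(x,a)})+\gamma\min_{a'}Q_n(X',a')$ with $X'\sim p(\cdot|x,a,m^{(x,a)}_n)$.

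\begin{lemma}\label{lem:noise}
Let $\xi_{n+1}$ be uniformly bounded real martingale differences. Let $c_n\in[0,1]$ be $\mathcal F_n$-measurable, with $\sum c_n=\infty$ and $\sum c_n^2<\infty$ a.s. If $w_{n+1}=(1-c_n)w_n+c_n\xi_{n+1}$, then $w_n\to0$ a.s.
\end{lemma}
\begin{proof}
A square integrable martingale converges a.s.\ on the event where the conditional variances of its increments have a finite sum. So $t_n=\sum_{k\ge n}c_k\xi_{k+1}$ exists and tends to $0$. Since $w_{n+1}+t_{n+1}=(1-c_n)(w_n+t_n)+c_nt_n$, Lemma~\ref{lem:scalar} gives $|w_n+t_n|\to0$.
\end{proof}

The next result gives Theorems 6.2 and 6.3 of \cite{AFLZ}.

\begin{theorem}\label{th:sto}
Under Assumptions \ref{as:gase} and \ref{as:rates}, with square summable rates, the sample-based iteration converges a.s.\ to $(m^\phi,Q^\phi)$.
\end{theorem}
\begin{proof}
Starting from $(m_0,Q_0)$, average the exact targets along the random path:
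\[
\bar m_{n+1}=(1-\rho^\mu_n)\bar m_n+\rho^\mu_n\M_{s_\phi Q_n}m_n,\qquad
\bar Q_{n+1}=(1-\rho^Q_n)\bar Q_n+\rho^Q_n\B_{m_n}Q_n.
\]
These averages stay in $D\times K$. By Lemma~\ref{lem:noise}, applied to each coordinate, $m_n-\bar m_n\to0$ and $Q_n-\bar Q_n\to0$ a.s. Hence $(\bar m_n,\bar Q_n)$ satisfies \eqref{eq:alg} up to errors $o(\rho^\mu_n)$ and $o(\rho^Q_n)$, which Proposition~\ref{prop:core} allows.
\end{proof}

\section{Asynchronous Setting}\label{sec:async}

We now let the rates depend on the visited state-action pairs, denoted by $i,j$. The rates are $\mathcal F_n$-measurable, and we continue to assume that the samples are unbiased given $\mathcal F_n$. This is how we read the martingale difference hypothesis of \cite[Section 7]{AFLZ}. It is a restriction. Along a single trajectory, as in their Algorithms 1 and 2, the next state has conditional law $p(\cdot|X_n,A_n,m_n)$, which in general differs from $m_n\mathrm P^{s_\phi Q_n,m_n}$. We make no claim about that case.

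For MFG, let $I_n$ be the $\mathcal F_n$-measurable pair visited at time $n$, and let $\nu(i,n)$ count the visits to $i$ up to time $n$. Given deterministic schedules $\rho^Q_{k,i},\rho^\mu_{k,i}$, the entry $Q_n(i)$ and the distribution $m_n$ move at the respective rates
\[
\rho_n(i)=\rho^Q_{\nu(i,n),i}\mathbf 1_{\{I_n=i\}},\qquad\sigma_n=\rho^\mu_{\nu(I_n,n),I_n}.
\]
We use the following parts of their Assumptions 3.8 and 7.1--7.3.

\begin{assumption}\label{as:async}
For all pairs $i,j$:
\begin{enumerate}
\item[(a)] The sequences $(\rho^Q_{k,i})_k$ and $(\rho^\mu_{k,i})_k$ are square summable and satisfy Assumption~\ref{as:rates} for MFG.
\item[(b)] The sequence $(\rho^Q_{k,i})_k$ is eventually nonincreasing, $\sup_k\rho^Q_{\lfloor\xi k\rfloor,i}/\rho^Q_{k,i}<\infty$ for each $\xi\in(0,1)$, and $\liminf_n\nu(i,n)/n>0$ a.s.
\item[(c)] With $N_j(n)=\min\{N>n:\sum_{k=n+1}^N\rho^Q_{k,j}>1\}$, the ratio of $\sum_{k=\nu(j,n)}^{\nu(j,N_j(n))}\rho^Q_{k,j}$ to $\sum_{k=\nu(i,n)}^{\nu(i,N_j(n))}\rho^Q_{k,i}$ is a.s.\ bounded in $n$.
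\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:async}, fix $i$ and let $d_0=0$, $d_{n+1}=(1-\rho_n(i))d_n+\sigma_n$. Then $d_n\to0$ a.s.
\end{lemma}
\begin{proof}
The constants $C$ below depend on the sample path. For an interval of times $J$, put $S_j(J)=\sum_{n\in J}\rho_n(j)$. Fix $j$, and let $n_0=0$, $n_{l+1}=N_j(n_l)$ and $J_l=(n_l,n_{l+1}]$. By (b), $\rho^Q_{\nu(i,n),i}\le C\rho^Q_{n,i}$, and likewise for $j$. With (c), this gives
\[
S_j(J_l)\le C,\qquad S_j(J_l)\le C\big(S_i(J_l)+\rho^Q_{n_l,i}\big).
\]
For large $l$, monotonicity gives $\rho^Q_{n_l,i}\le\sum_{n\in J_{l-1}}\rho^Q_{n,i}\rho^Q_{n,j}$, which is summable in $l$ by (a). Summing over $l$, we get $S_j(J)\le C(1+S_i(J))$ for every interval $J$.

Now cut time into consecutive blocks with $1\le S_i(J)\le2$. By (a), $\sigma_n=o(\sum_j\rho_n(j))$, so the sums of $\sigma_n$ over these blocks tend to $0$. Across a block, $d$ is replaced by at most $e^{-1}d+o(1)$, and within a block it increases by at most $o(1)$. Lemma~\ref{lem:scalar} concludes.
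\end{proof}

\begin{theorem}
Under Assumptions \ref{as:gase} and \ref{as:async}, the asynchronous MFG iteration converges a.s.\ to $(m^\phi,Q^\phi)$.
\end{theorem}
\begin{proof}
Form the averages $(\bar m_n,\bar Q_n)$ as in Theorem~\ref{th:sto}, with the present rates. By Lemma~\ref{lem:noise} they differ from the iterates by $o(1)$. By \eqref{eq:B} and \eqref{eq:lip}, $r_n(i)=|\bar Q_n(i)-Q^*_{\bar m_n}(i)|$ satisfies
\[
r_{n+1}(i)\le(1-\rho_n(i))r_n(i)+\rho_n(i)\big(\gamma\|r_n\|+o(1)\big)+2L\sigma_n.
\]
Apply Lemma~\ref{lem:scalar} to $r_n(i)-2Ld_n$ and use Lemma~\ref{lem:drift}. This gives $\limsup\|r_n\|\le\gamma\limsup\|r_n\|$, so the bounded sequence $r_n$ tends to $0$. Since $\sigma_n\to0$ and $\sum\sigma_n=\infty$, Step 2 of Proposition~\ref{prop:core} applies to $\bar m_n$ on almost every path.
\end{proof}

For MFC it is the slow variable that is updated asynchronously. Theorem 7.7 of \cite{AFLZ} assumes only a GASE for the slow ODE, but its proof, through their Proposition 7.5, uses that $H_\phi$ is a contraction. We also need this property, and we do not prove the statement without it.

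\begin{theorem}
In the MFC case, let $m_n^i$ and $Q_n(i)$ move at $\mathcal F_n$-measurable rates $\rho_n(i)$ and $\sigma_n(i)$ in $[0,1]$. Suppose that a.s.\ these sequences are square summable but not summable, and that $\sigma_n(j)=o(\rho_n(i))$ for all $i,j$. If $H_\phi$ is a $\kappa$-contraction of $K$ with $\kappa<1$ and fixed point $Q^\phi$, then $(m_n,Q_n)\to(m(s_\phi Q^\phi),Q^\phi)$ a.s.
\end{theorem}
\begin{proof}
Pass to the averages again. Step 1 of Proposition~\ref{prop:core}, applied to each component, gives $\bar m_n-m(s_\phi\bar Q_n)\to0$. Hence $r_n(i)=|\bar Q_n(i)-Q^\phi(i)|$ satisfies
\[
r_{n+1}(i)\le(1-\sigma_n(i))r_n(i)+\sigma_n(i)\big(\kappa\|r_n\|+o(1)\big).
\]
Lemma~\ref{lem:scalar} gives $\limsup\|r_n\|\le\kappa\limsup\|r_n\|$, so $r_n\to0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The main theorems of \cite{AFLZ} rest on two estimates for the update maps, two applications of one scalar inequality, and the finiteness of the set of greedy policies. The function $W$ allows an asymptotically stable slow dynamics to be handled one step at a time, in the same way as a contraction. Because the argument tolerates errors that are small relative to the learning rates, it also covers unbiased sampling.

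\end{document}
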